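\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ps}[1]{\langle #1 \rangle}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\err}{\operatorname{err}}

\title{A Spanning Tree Radius-Margin Bound\\ for Multi-Class SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The radius-margin bound relates the performance of the bi-class support vector
machine to the ratio $R^2/\gamma^2$, where $R$ is the radius of the data and
$\gamma$ their distance to the separating hyperplane. Its extensions to $Q$
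categories involve a norm of the weight vectors, which the geometrical margins
$\gamma_{kl}$ do not control. We show that the difference matters. On a problem
whose margins are all a constant fraction of $R$, the machines of Weston and
Watkins and of Crammer and Singer, as well as regularized softmax regression,
need $2^{\Omega(Q)}$ examples to bring their error below $1/(200Q)$. We then
identify the quantity that takes the place of $R^2/\gamma^2$. It is the weight
$\T$ of a maximum spanning tree on the categories, the edge $\{k,l\}$ having
weight $R^2/\gamma_{kl}^2$. A multi-class SVM regularized by a suitable
electrical network makes at most $\T$ leave-one-out errors. Selecting the network
from $m$ examples yields, in polynomial time, a risk $O((\T+Q\ln Q)/m)$, and no
algorithm does better than $\Omega(\T/m)$. The optimal online mistake bound is
$\Theta(\T+Q\ln Q)$, and it is $(1+o(1))\T$ when the margins tend to zero.

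\medskip
\noindent{\bf Keywords:} M-SVMs, geometrical margins, radius-margin bound,
model selection, effective resistance.
\end{abstract}

\section{Introduction}

The theory of bi-class large margin classification rests on one number. If the
data lie in a ball of radius $R$ and are separated with geometrical margin
$\gamma$, then $R^2/\gamma^2$ bounds both the number of leave-one-out errors of
the support vector machine (SVM) \cite{Vap98} and the number of mistakes of the
perceptron \cite{Nov62}. With $Q$ categories, there is one margin $\gamma_{kl}$
for each pair, and one would like to know which function of these margins plays
the same part. For the multi-class SVM (M-SVM) of Lee, Lin and Wahba
\cite{LeeLinWah04}, Monfrini and Guermeur \cite{MonGue08} (see also
\cite{GueMon11}) bound the number of leave-one-out errors by
$$
Q^2 {\cal D}^2 \sum_{k<l} \left( \frac{1+d_{kl}}{\gamma_{kl}} \right)^2,
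$$
where ${\cal D}$ is the diameter of a ball containing the data. However, the
correcting factors $1+d_{kl}$ cancel the geometrical information: the sum is a
multiple of $\sum_k \|w_k\|^2$, the $w_k$ being the weight vectors. The usual
multi-class bounds \cite{CraSin03,DanSha14,LeiDogBinKlo15} likewise depend on a
norm of the weights. Several machines have been designed to enlarge the pairwise
margins directly \cite{TatTan14,NieHaoWan24}. Still, the only guarantees we know
in terms of the $\gamma_{kl}$ alone come from two generic reductions. Training
one SVM per pair of categories gives $\sum_{k<l} R^2/\gamma_{kl}^2$, a sum with
quadratically many terms (see \cite{PlaCriSha00} for related bounds). A random
projection in the manner of \cite{ArrVem06} gives $QR^2/\gamma_{\min}^2$
multiplied by logarithmic factors.

We show here that the multi-class counterpart of $R^2/\gamma^2$ is
$$
\T = \max_{T} \sum_{\{k,l\} \in T} \frac{R^2}{\gamma_{kl}^2},
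$$
where $T$ ranges over the spanning trees on the set of categories. The standard
machines are far from achieving it: those of \cite{WesWat98,CraSin01} can need
exponentially many examples when $\T=O(Q)$. We therefore turn to an M-SVM whose
penalizer is the energy of an electrical network on the categories. For a
suitable network, its radius-margin bound is at most $\T$, and the statistical
price of finding such a network is an additive term $O(Q\ln Q)$. This gives a
polynomial time algorithm whose risk is $O((\T+Q\ln Q+\ln(1/\delta))/m)$ with
probability $1-\delta$. Lower bounds hold for every table of margins not
exceeding $R/28$. They show that the rate in $m$ and in the margins is optimal as
soon as $\T \geq Q\ln Q$, and that the optimal mistake bound is always of order
$\T+Q\ln Q$, with leading constant $1$ for small margins.

Section~\ref{sec:margins} defines the margins and establishes the failure of the
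standard machines. The network M-SVM is the subject of Section~\ref{sec:network}.
The upper bounds are proved in Section~\ref{sec:bound} and the lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:conclusion} states what remains open.

\section{Multi-Class SVMs and Their Geometrical Margins}
\label{sec:margins}

\subsection{The learning problem}

There are $Q \geq 2$ categories. We identify a description $x$ with its image in
the feature space $E$ of a kernel. Thus $E$ is a separable Hilbert space, and we
assume throughout that $\|x\| \leq R$. A {\em linear machine} is a vector
$\bw = (w_k) \in E^Q$. We write $w_{kl} = w_k-w_l$, and $\|w_e\| = \|w_{kl}\|$
for a pair of categories $e=\{k,l\}$. The machine classifies the example $(x,y)$
correctly if $\ps{w_{yk},x}>0$ for all $k \neq y$, so ties count as errors. A
training set is denoted by $d_m = ((x_i,y_i))_{1 \leq i \leq m}$, and by $D_m$
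when it consists of independent draws from a distribution $P$. The risk $\err$ of
a classifier is its probability of error under $P$. For a learning algorithm,
$\mathcal{L}_m$ is the number of indices $p$ such that $(x_p,y_p)$ is
misclassified after training on the other $m-1$ examples.

\subsection{Geometrical margins and spanning trees}

\begin{definition}[Separation with given margins]
Let $\Gamma=(\gamma_e)$ assign a number of $(0,R]$ to each pair of categories. A
linear machine $\bu$ {\em separates a set of examples with margins $\Gamma$} if
the $u_k$ are pairwise distinct and every example $(x,y)$ of the set satisfies
$$
\ps{u_{yk},x} \geq \gamma_{yk} \|u_{yk}\|, \quad (k \neq y).
$$
\end{definition}

In words, the examples of categories $k$ and $l$ lie on the proper side of the
hyperplane between these categories, at distance at least $\gamma_{kl}$. This is
the notion of margin used in \cite{MonGue08}. The extreme entries of $\Gamma$ are
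denoted by $\gamma_{\min}$ and $\gamma_{\max}$.

\begin{definition}[Spanning tree ratio]
The {\em spanning tree ratio} of $\Gamma$ is
$\T(\Gamma) = \max_T \sum_{e \in T} R^2/\gamma_e^2$, the maximum being taken over
the spanning trees of the complete graph on the categories.
\end{definition}

Since every pair belongs to some spanning tree,
$$
\max \left( Q-1, \frac{R^2}{\gamma_{\min}^2} \right) \leq \T(\Gamma) \leq
\min \left( \frac{(Q-1)R^2}{\gamma_{\min}^2}, \sum_e \frac{R^2}{\gamma_e^2} \right).
$$

\begin{remark}[Biases]
Suppose that the descriptions lie in a given ball of center $x_0$ and diameter
${\cal D}$, that all categories are represented, and that the affine functions
$h_k = \ps{w_k,\cdot}+b_k$ separate the data with geometrical margins $\gamma_e$.
As $h_k-h_l$ vanishes somewhere in the ball,
$|h_k(x_0)-h_l(x_0)| \leq \frac{{\cal D}}{2}\|w_{kl}\|$. Hence the vectors
$u_k = (w_k, 2h_k(x_0)/{\cal D})$ separate the points $(x-x_0,{\cal D}/2)$ with
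margins $\gamma_e/\sqrt{2}$, and $R={\cal D}/\sqrt{2}$. Our upper bounds thus
cover affine machines, with $\T = \max_T \sum_{e \in T} {\cal D}^2/\gamma_e^2$.
\end{remark}

\subsection{An exponential lower bound for the standard machines}

\begin{definition}[Standard machine]
A {\em standard machine} is a function $h=(\ps{w_k,\cdot}+b_k)_k$, with biases
either free or all equal to $0$, which minimizes
$$
\frac{1}{2} \sum_k \|w_k\|^2 + C \sum_{i=1}^m \ell(y_i,h(x_i)).
$$
Here $C>0$, and $\ell(y,v)$ is one of
$$
\sum_{k \neq y} \varphi(v_y-v_k), \qquad \max_{k \neq y} \varphi(v_y-v_k), \qquad
\ln \sum_k \exp(v_k-v_y),
$$
with $\varphi:\mathbb{R} \to \mathbb{R}$ convex and nonincreasing. We also
include the hard margin machine, which minimizes $\sum_k\|w_k\|^2$ under the
constraints $h_{y_i}(x_i)-h_k(x_i) \geq 1$, $k \neq y_i$.
\end{definition}

This covers the machines of Weston and Watkins \cite{WesWat98} and of Crammer and
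Singer \cite{CraSin01}, their versions with squared slack variables, and
regularized softmax regression.

\begin{lemma}[Dual variables of a standard machine]
\label{lemma:dual}
A standard machine satisfies $w_k = \sum_i a_{ik} x_i$, where $a_{ik} \leq 0$ for
$k \neq y_i$ and $\sum_k a_{ik}=0$. Moreover, with $\alpha_i = a_{iy_i}$ and
$\mu_i = \min_{k \neq y_i} (h_{y_i}(x_i)-h_k(x_i))$,
$$
\mu_j < \mu_i \Longrightarrow \alpha_j \geq \alpha_i/Q.
$$
\end{lemma}

\begin{proof}
By the optimality conditions, the expansion holds with $-(a_{ik})_k$ a
subgradient of $C\ell(y_i,\cdot)$ at $h(x_i)$, or with Lagrange multipliers in
the hard margin case. This gives the signs and the zero sum. Let $\mu_j<\mu_i$.
For the first loss, the monotonicity of $\partial\varphi$ gives
$-a_{ik} \leq \alpha_j$ for each $k \neq y_i$. For the second,
$-\alpha_i \in C\partial\varphi(\mu_i)$ and likewise for $j$, so that
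$\alpha_i \leq \alpha_j$. For the third, $\alpha_i = CS_i/(1+S_i)$, where
$$
S_i = \sum_{k \neq y_i} \exp(h_k(x_i)-h_{y_i}(x_i)) \leq Q\exp(-\mu_i) \leq QS_j.
$$
For the hard margin machine, $\mu_i>1$ and thus $\alpha_i=0$.
\end{proof}

The next theorem uses a chain of constraints that forces exponentially spread
weights, as in the classical examples of threshold logic \cite{MyhKau61}. The
closest result we know is that of Diakonikolas, Iakovidis and Ma
\cite{DiaIakMa26}, who show that the multi-class perceptron can fail on noiseless
Gaussian data, a setting in which there is no margin.

\begin{theorem}[Failure of the standard machines]
\label{theorem:failure}
For every $Q \geq 11$, there is a distribution $P$ whose support is separated
with all margins equal to $R/62$ and which has the following property. If
$m \leq 2^{Q-7}$, then with probability at least $4/5$, every standard machine
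trained on $D_m$, whatever its loss and its value of $C$, has risk at least
$1/(200Q)$.
\end{theorem}

\begin{proof}
{\em The distribution.} Number the categories from $0$ to $n=Q-1$. Take
orthonormal vectors $o$, $z$, $p_k$ and $p'_k$ for $0 \leq k \leq n$, and
$\zeta_j$ for $1 \leq j \leq 4^Q$. Let $q_k = p_k+\frac12(p'_k-p_{k-1})$. The
{\em prototypes} are:
\begin{itemize}
\item $o+p_k$, of category $k$, for $1 \leq k<n$;
\item $o+p'_k$, of category $k$, and $o+q_k$, of category $0$, for
$2 \leq k \leq n$;
\item $x^+ = o+p_n+z$ and $x^- = o+p_n-z$, both of category $n$.
\end{itemize}
Each prototype other than $x^+$ has probability $1/(100Q)$, and $x^+$ has the
remaining mass, which is at least $0.97$. An example is a random prototype to
which an independent and uniformly chosen $\zeta_j$ is added. We can take $R=2$.

{\em The margins.} Let $u_0=0$ and, for $k \geq 1$, let $u_k = 10^{-k}g_k$ with
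$$
g_k = -o+2p_k+2p'_k+6p_{k-1}-12p'_{k-1}, \qquad \|g_k\|=\sqrt{189}.
$$
The form $\ps{g_k,\cdot}$ equals $1$ on category $k$, is at most $5$ on the
categories $1,\ldots,k-1$, and is at most $-1$ on all the other categories. The
pair $\{0,k\}$ thus has margin at least $1/\sqrt{189}$. For $1 \leq k<l$, the
form $\ps{u_{kl},\cdot}$ is at least $10^{-k}/2$ on category $k$ and at most
$-10^{-k}$ on category $l$, while $\|u_{kl}\| \leq 1.1\sqrt{189} \cdot 10^{-k}$.
All margins are therefore at least $1/31=R/62$.

{\em A typical sample.} Let $m_\pm$ be the number of training examples built on
$x^\pm$. By Markov's inequality, $m_+<m/2$ has probability at most $0.06$ and
$m_->m/(8Q)$ has probability at most $0.08$. Two examples share their $\zeta_j$
with probability at most $4^{-7}$. Assume that none of these events occurs, and
let $h$ be a standard machine. Its weight vectors are orthogonal to the $\zeta_j$
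absent from the sample, which form a majority. So it suffices to prove that $h$
misclassifies a prototype. Suppose that it does not, and let
$\bar\alpha = \max_i \alpha_i$. Since $h$ is not constant, $\bar\alpha>0$.

{\em The chain.} Let $f_k = h_k-h_0$ and $t_k = f_k(o+p_k)$. Since $f_k$ is
affine, for $2 \leq k \leq n$,
$$
2t_k + f_k(o+p'_k) = 2f_k(o+q_k)+f_k(o+p_{k-1}).
$$
Correct classification gives $f_k(o+p'_k)>0$, $f_k(o+q_k)<0$ and
$f_k(o+p_{k-1})<t_{k-1}$, whence $2t_k<t_{k-1}$. Furthermore, $f_1(o+q_2)<0$,
$\|p_1-q_2\| \leq 2$ and, by Lemma~\ref{lemma:dual},
$\|w_1-w_0\| \leq 4m\bar\alpha$. Thus $t_1<8m\bar\alpha$ and
\begin{equation}
\label{eq:tn}
t_n < 2^{5-Q} m \bar\alpha \leq \bar\alpha/4.
\end{equation}

{\em The contradiction.} Since the $\zeta_j$ of the sample are distinct,
$h_k(x_i)$ is the value of $h_k$ at the prototype of $x_i$, plus $a_{ik}$. Note
that $\alpha_i \leq a_{iy_i}-a_{ik} \leq 2\alpha_i$ for $k \neq y_i$. In
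particular, an index $i$ with $\alpha_i=\bar\alpha$ has $\mu_i>\bar\alpha$. The
numbers $f_n(x^\pm) = t_n \pm \ps{w_n-w_0,z}$ are positive, so
$f_n(x^+)<2t_n$, and an example $j$ built on $x^+$ has
$\mu_j<\bar\alpha/2+2\alpha_j$. Either $\alpha_j \geq \bar\alpha/4$, or
$\mu_j<\mu_i$ and Lemma~\ref{lemma:dual} applies. In both cases,
$\alpha_j \geq \bar\alpha/Q$. Consequently,
$$
t_n > \ps{w_n-w_0,z} \geq \frac{m_+\bar\alpha}{Q}-2m_-\bar\alpha \geq
\frac{m\bar\alpha}{4Q}.
$$
With (\ref{eq:tn}), this gives $2^{Q-7}<Q$, which is false for $Q \geq 11$.
\end{proof}

Taking $Q$ of order $\ln m$, we obtain problems with constant margins on which
the standard machines have risk $\Omega(1/\ln m)$. On the same problems,
Theorem~\ref{theorem:risk} will give $O(\ln m \ln\ln m/m)$. The machine of Lee,
Lin and Wahba is not covered by Theorem~\ref{theorem:failure}, but its hard
margin constraints cannot even be met on the prototypes. They make $h_k$ positive
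on category $k$ and negative elsewhere, which the relation
$2p_k+p'_k=2q_k+p_{k-1}$ forbids.

\section{The Network M-SVM}
\label{sec:network}

\subsection{Motivation and principle}

The standard machines require the same functional margin from all pairs of
categories and penalize all the $\|w_e\|$ alike. They cannot adapt when these
norms must have different orders of magnitude. We give each pair its own weight
in the penalizer, and let these weights determine the functional margins.

\begin{definition}[Network]
A {\em network} is a family $c=(c_e)$ of nonnegative {\em conductances} whose
support is a connected graph on the $Q$ categories. For $e=\{k,l\}$, let $\chi_e$
be the difference of the canonical vectors of $\mathbb{R}^Q$ of indices $k$ and
$l$. The {\em Laplacian} of $c$ is $L=\sum_e c_e \chi_e \chi_e^T$. The
{\em effective resistance} of the pair $e$ is $r_e = \chi_e^T L^+ \chi_e$, where
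$L^+$ is the pseudoinverse of $L$. The {\em energy} of a linear machine is
$\|\bw\|_c^2 = \sum_e c_e \|w_e\|^2$.
\end{definition}

\begin{problem}[Network M-SVM]
\label{problem:network}
$$
\min_{\bw} \|\bw\|_c^2
$$
$$
s.t.
\begin{cases}
\ps{w_{y_ik},x_i} \geq \sqrt{r_{y_ik}}, \;\; (1 \leq i \leq m), (k \neq y_i) \\
\sum_k w_k = 0.
\end{cases}
$$
\end{problem}

We denote by $K_c(d_m)$ the optimal value multiplied by $R^2$, with
$K_c(d_m)=+\infty$ if the problem is infeasible. Multiplying $c$ by a positive
constant changes neither $K_c$ nor the classifier.

Laplacian penalizers are familiar in multi-task learning \cite{EvgMicPon05}, and
effective resistances in prediction on graphs \cite{HerPon06}. When the network
is a given tree with unit conductances, Problem~\ref{problem:network} is in
substance the hierarchical model of Dekel, Keshet and Singer \cite{DekKesSin04}.
Here, no structure on the categories is given: the network is a hyperparameter.

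\begin{remark}[Quadratic loss]
The choice $c_e=1/Q$ gives the standard hard margin machine without biases. A
soft margin version of Problem~\ref{problem:network} is obtained by adding a
slack $\xi_{ik}$ to each output $\ps{w_k,x_i}$ and minimizing
$\frac12\|\bw\|_c^2+C\sum_i \xi_i^TL\xi_i$. This amounts to adding $1/(2C)$ to
the diagonal of the Gram matrix. For $c_e=1/Q$, the matrix $L$ has general term
$\delta_{k,l}-1/Q$, like the quadratic form of the $\text{M-SVM}^2$ in
\cite{MonGue08}.
\end{remark}

\subsection{Hilbertian structure}

For $v \in \mathbb{R}^Q$, the Cauchy-Schwarz inequality gives
$(\chi_e^Tv)^2 \leq r_e \, v^TLv$. Summing over an orthonormal basis of $E$, we
get $\|w_e\|^2 \leq r_e\|\bw\|_c^2$. Hence $\|\cdot\|_c$ is a Hilbert norm on the
space $\{\bw:\sum_k w_k=0\}$, and this space contains vectors $\psi(x,y,k)$ such
that
$$
\ps{\bw,\psi(x,y,k)}_c = \frac{\ps{w_{yk},x}}{\sqrt{r_{yk}}}, \qquad
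\|\psi(x,y,k)\|_c \leq R, \qquad \psi(x,k,y)=-\psi(x,y,k).
$$
The solution of Problem~\ref{problem:network} is the projection of the origin on
the convex set defined by the inequalities $\ps{\bw,\psi(x_i,y_i,k)}_c \geq 1$.
Consequently, if $\bw$ and $\bw'$ are the solutions for two training sets
$d \subset d'$, then
\begin{equation}
\label{eq:growth}
\ps{\bw,\bw'-\bw}_c \geq 0 \quad \text{and} \quad
K_c(d') \geq K_c(d)+R^2\|\bw'-\bw\|_c^2.
\end{equation}

\subsection{Choice of the conductances}

The following lemma combines the Kiefer-Wolfowitz argument for $D$-optimal
designs \cite{KieWol60} with Kirchhoff's description of resistances by random
spanning trees (see Chapter~4 of \cite{LyoPer16}).

\begin{lemma}[Networks with prescribed resistances]
\label{lemma:kirchhoff}
Let $(s_e)$ be positive numbers. There are a network and a random spanning tree
$T$ such that, for every pair $e$,
$$
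r_e \leq s_e^2 \quad \text{and} \quad c_e s_e^2 = \Pr(e \in T).
$$
\end{lemma}

\begin{proof}
Let $\tau(c) = \sum_T \prod_{e \in T} c_e$, the sum being over all spanning
trees. The function $\ln\tau(c)-\sum_e s_e^2c_e$ is upper semicontinuous on the
nonnegative orthant and tends to $-\infty$ at infinity. It thus has a maximizer
$c$, and $c$ is a network since $\tau(c)>0$. By the matrix-tree theorem,
$Q\tau(c)$ is the determinant of $L$ on the orthogonal complement of the constant
vectors, so that $\partial \ln\tau/\partial c_e = r_e$. The optimality conditions
read $r_e \leq s_e^2$, with equality if $c_e>0$. Draw $T$ with probability
$\prod_{e \in T}c_e/\tau(c)$. Then
$\Pr(e \in T) = c_e \, \partial\ln\tau/\partial c_e = c_er_e = c_es_e^2$.
\end{proof}

\section{Spanning Tree Radius-Margin Bound}
\label{sec:bound}

We first hold the network fixed, as one does with the kernel in the bi-class
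bound. We then account for its selection.

\subsection{Bound for a fixed network}

\begin{theorem}[Spanning tree radius-margin bound]
\label{theorem:RM}
For every network $c$, the network M-SVM satisfies $\mathcal{L}_m \leq K_c(d_m)$.
If $\bu$ separates $d_m$ with margins $\Gamma$, and if $c$ is the network of
Lemma~\ref{lemma:kirchhoff} for $s_e=\gamma_e\|u_e\|$, then
$$
\mathcal{L}_m \leq K_c(d_m) \leq R^2\|\bu\|_c^2 \leq
\max_T \sum_{e \in T} \frac{R^2}{\gamma_e^2}.
$$
\end{theorem}

\begin{proof}
The first claim follows Vapnik's scheme \cite{Vap98}. Let $\bw$ be the solution
for $d_m$ and let $\psi_{ik}=\psi(x_i,y_i,k)$. The Kuhn-Tucker conditions give
$\bw=\sum_{i,k}\alpha_{ik}\psi_{ik}$, with $\alpha_{ik} \geq 0$ and
$\ps{\bw,\psi_{ik}}_c=1$ whenever $\alpha_{ik}>0$. In particular,
$\|\bw\|_c^2=\sum_{i,k}\alpha_{ik}$. Let $\bw^p$ be the solution without the
example $p$, and let $\Delta=\bw-\bw^p$. If $i \neq p$ and $\alpha_{ik}>0$, then
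$\ps{\Delta,\psi_{ik}}_c \leq 0$. By (\ref{eq:growth}),
$$
\|\Delta\|_c^2 \leq \ps{\bw,\Delta}_c \leq
\sum_k \alpha_{pk}\ps{\Delta,\psi_{pk}}_c \leq R\|\Delta\|_c \sum_k\alpha_{pk}.
$$
If $\bw^p$ misclassifies the example $p$, then $\ps{\Delta,\psi_{pk}}_c \geq 1$
for some $k$. Hence $\|\Delta\|_c \geq 1/R$ and $\sum_k\alpha_{pk} \geq 1/R^2$.
Summing over these indices $p$ gives $\mathcal{L}_m \leq K_c(d_m)$.

For the second claim, translate the $u_k$ so that their sum is zero. Since
$\ps{u_{y_ik},x_i} \geq s_{y_ik} \geq \sqrt{r_{y_ik}}$, the machine $\bu$ is
feasible, and
$$
R^2\|\bu\|_c^2 = \sum_e c_es_e^2\frac{R^2}{\gamma_e^2} =
\mathbb{E}\sum_{e \in T}\frac{R^2}{\gamma_e^2} \leq \T(\Gamma).
$$
\end{proof}

For $Q=2$, this is the bi-class radius-margin bound. For larger $Q$, a network
fitted to $d_m$ carries information on the example left out, so the theorem does
not yet bound a risk. Moreover, a network has $Q(Q-1)/2$ parameters, whose ratios
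are unbounded. The next lemma shows that roughly $Q\ln Q$ bits suffice to
describe a good one.

\subsection{Key lemma}

We use the sparsification theorem of Batson, Spielman and Srivastava.

\begin{proposition}[Theorem~1.1 in \cite{BatSpiSri12}]
\label{prop:BSS}
Let $L$ be the Laplacian of a network and let $\eta \in (0,1)$. There is a
network with at most $\lceil (Q-1)/\eta^2 \rceil$ nonzero conductances,
computable in polynomial time, whose Laplacian $L'$ satisfies
$L \preceq L' \preceq \left(\frac{1+\eta}{1-\eta}\right)^2 L$.
\end{proposition}

\begin{lemma}[Key lemma]
\label{lemma:key}
There is an absolute constant $A$ with the following property. For
$\varepsilon \in (0,1]$, let
$$
M_\varepsilon(\Gamma) = (1+\varepsilon)\T(\Gamma) +
\frac{AQ}{\varepsilon^2}\ln\frac{Q}{\varepsilon}.
$$
There are a countable set ${\cal N}_\varepsilon$ of networks and positive weights
$\pi(c)$ of sum at most $1$, depending only on $Q$ and $\varepsilon$, such that
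whenever a machine $\bu$ separates a finite set $d$ with margins $\Gamma$, some
$c \in {\cal N}_\varepsilon$ satisfies
$$
K_c(d)+2\ln\frac{1}{\pi(c)} \leq M_\varepsilon(\Gamma).
$$
\end{lemma}

\begin{proof}
Let $\eta=\varepsilon/30$, $\lambda=(1+\eta)/(1-\eta)$ and
$N=\lceil (Q-1)/\eta^2 \rceil$. Then $\ln\lambda \geq 2\eta$,
$\lambda^6 \leq 1+\varepsilon/2$ and $N \leq Q/\eta^2$. The set
${\cal N}_\varepsilon$ consists of the networks with at most $N$ nonzero
conductances, each of the form $\lambda^{n_e}$ with $n_e$ a positive integer. Let
$$
\pi(c) = Q^{-2N}\prod_{e:\,c_e>0}\frac{1}{n_e(n_e+1)}.
$$
There are at most $Q^{2N}$ possible supports, so the weights have sum at most
$1$. Now fix $\bu$, $d$ and $\Gamma$, and write $\T=\T(\Gamma)$.

{\em Step 1: compressing the scales.} Let $\theta=\eta\gamma_{\min}/R \leq \eta$
and $B=Q/\theta$. Take a minimum spanning tree of the points $u_k$ of $E$. Orient
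its edges $e_1,\ldots,e_{Q-1}$ arbitrarily, and number them so that their lengths
satisfy $0<l_1 \leq \cdots \leq l_{Q-1}$. Define
$$
l'_1=1, \qquad l'_{j+1}=l'_j\min(B,l_{j+1}/l_j), \qquad t_j=l'_j/l_j.
$$
The sequence $(t_j)$ is nonincreasing. Let $\bv$ be the machine such that
$\sum_k v_k=0$ and $v_{e_j}=t_ju_{e_j}$ for all $j$.

Consider two categories $k \neq l$, and let $j$ be the largest index of an edge
on the tree path joining them. As the tree is minimal, $l_j \leq \|u_{kl}\|$. The
vector $v_{kl}-t_ju_{kl}$ is a sum of fewer than $Q$ terms
$\pm(t_i-t_j)u_{e_i}$ with $i<j$. If $t_i \neq t_j$, then one of the ratios
between the indices $i$ and $j$ has been replaced with $B$, and the norm of the
term is at most $l'_i \leq l'_j/B$. Therefore
$$
\|v_{kl}-t_ju_{kl}\| \leq \theta l'_j \leq \theta t_j\|u_{kl}\|.
$$
For an example $(x,k)$ of $d$, it follows that
$$
\ps{v_{kl},x} \geq (\gamma_{kl}-\theta R)t_j\|u_{kl}\| \geq
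\frac{1-\eta}{1+\eta}\gamma_{kl}\|v_{kl}\|.
$$
Moreover, $\|v_{kl}\| \geq (1-\theta)l'_j$ and $\|v_{kl}\| \leq \sum_i l'_i$.
Thus $\bv$ separates $d$ with margins $\Gamma/\lambda$, and
\begin{equation}
\label{eq:range}
1/2 \leq \|v_e\| \leq B^Q \quad \text{for every pair } e.
\end{equation}

{\em Step 2: sparsifying.} Let $s_e=\gamma_e\|v_e\|/\lambda$.
Lemma~\ref{lemma:kirchhoff} and Theorem~\ref{theorem:RM} give a network $c^0$
with $r_e \leq s_e^2$ for all $e$ and $R^2\|\bv\|_{c^0}^2 \leq \lambda^2\T$.
Proposition~\ref{prop:BSS} turns it into a network $c^1$ with at most $N$ nonzero
conductances, no larger resistances, and $R^2\|\bv\|_{c^1}^2 \leq \lambda^4\T$.

{\em Step 3: rounding.} Let $c_*=\eta/(R^2Q^2B^{2Q})$. On the support of $c^1$,
let $c_e=c_*\lambda^{n_e}$, where $n_e$ is the least positive integer for which
$c_e \geq c_e^1$. Elsewhere, let $c_e=0$. The resistances do not increase, so
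$\bv$ is feasible for $c$. Since $c_e \leq \lambda(c_e^1+c_*)$, the upper bound
in (\ref{eq:range}) gives
$$
K_c(d) \leq R^2\|\bv\|_c^2 \leq \lambda(\lambda^4\T+\eta) \leq \lambda^6\T \leq
(1+\varepsilon/2)\T.
$$
The network $c/c_*$ belongs to ${\cal N}_\varepsilon$ and has the same value of
$K$. It remains to bound its weight. Let $X=Q\T/\eta$, so that $B \leq X$. The
last display and the lower bound in (\ref{eq:range}) give $R^2c_e \leq 6\T$,
whence
$$
\lambda^{n_e} \leq 6\T Q^2B^{2Q}/\eta \leq X^{2Q+2} \leq X^{3Q}.
$$
Thus $n_e \leq \frac{3Q}{2\eta}\ln X$ and $n_e+1 \leq 2X^2$. Using
$\ln\T \leq \T/a+\ln a$ with $a=12N/\eta$, we obtain
$$
2\ln\frac{1}{\pi(c/c_*)} \leq 4N\ln(2QX^2) \leq 12N\ln X \leq
\eta\T+\frac{12Q}{\eta^2}\ln\frac{12Q^2}{\eta^4}.
$$
Adding this to the bound on $K_c(d)$ proves the lemma.
\end{proof}

\subsection{Bound including the selection of the network}

A {\em rule} ${\cal A}$ maps finite sequences of examples to classifiers. A
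{\em chain of errors} for ${\cal A}$ is a sequence $(z_1,\ldots,z_M)$ of examples
in which each $z_j$ is misclassified by ${\cal A}(z_1,\ldots,z_{j-1})$. A rule
gives rise to two algorithms, both of which build such a chain. The {\em online}
algorithm predicts each label with ${\cal A}$ applied to its past mistakes. The
{\em batch} algorithm $\widehat{{\cal A}}$ starts from the empty sequence. As
long as ${\cal A}$ misclassifies an example of $d_m$, it appends the first such
example to the sequence. It then returns the last classifier. When this algorithm
terminates, it has the following property.

\begin{quote}
(S) The output classifies $d_m$ correctly, and it does not change if examples
that were never appended are deleted from $d_m$.
\end{quote}

Indeed, such a deletion alters no step of the run. We consider two rules. The
rule ${\cal A}_c$ is the network M-SVM with network $c$. The rule
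${\cal B}_\varepsilon$ aggregates the networks with exponential weights, in the
spirit of \cite{LitWar94}. Given a sequence $d$, it assigns $x$ to the first
category $y$ that maximizes $Z(d \cup \{(x,y)\})$, where
$$
Z(d) = \sum_{c \in {\cal N}_\varepsilon}\pi(c)\exp(-K_c(d)/2).
$$
This rule depends on $Q$, $R$ and $\varepsilon$, and not on the margins.

\begin{lemma}[Length of the chains of errors]
\label{lemma:chain}
A chain of errors $d$ for ${\cal A}_c$ has length at most $K_c(d)$. A chain of
errors $d$ for ${\cal B}_\varepsilon$ has length at most
$K_c(d)+2\ln(1/\pi(c))$, for every $c \in {\cal N}_\varepsilon$.
\end{lemma}

\begin{proof}
When a misclassified example is appended, one of the products
$\ps{\bw,\psi(x,y,k)}_c$ goes from at most $0$ to at least $1$. By
(\ref{eq:growth}), $K_c$ increases by at least $1$. This is the first claim.

Suppose now that ${\cal B}_\varepsilon$, given a sequence $d'$, predicts
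$y' \neq y$ for the example $(x,y)$. Fix $c$ with $K_c(d')<\infty$. Let $a^2$ and
$a'^2$ be the increments of $K_c$ caused by appending $(x,y)$ and $(x,y')$
respectively, with $a,a' \in [0,\infty]$. We claim that
\begin{equation}
\label{eq:two}
\exp(-a^2/2)+\exp(-a'^2/2) \leq 2\exp(-1/2).
\end{equation}
If $a$ or $a'$ is infinite, the left-hand side is at most $1$. Otherwise, the two
new solutions satisfy $\ps{\bw^y-\bw^{y'},\psi(x,y,y')}_c \geq 2$. By
(\ref{eq:growth}) and the triangle inequality, $a+a' \geq 2$. By monotonicity, it
suffices to treat the case $a=1-t$, $a'=1+t$. The left-hand side is then
$2\exp(-1/2)\exp(-t^2/2)\cosh t$, and $\cosh t \leq \exp(t^2/2)$.

Multiply (\ref{eq:two}) by $\pi(c)\exp(-K_c(d')/2)$ and sum over $c$. Since $y'$
maximizes $Z$, we get $Z(d' \cup \{(x,y)\}) \leq \exp(-1/2)Z(d')$. As
$Z(\emptyset) \leq 1$, a chain $d$ of length $M$ satisfies
$\pi(c)\exp(-K_c(d)/2) \leq Z(d) \leq \exp(-M/2)$.
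\end{proof}

\begin{theorem}[Radius-margin bound with model selection]
\label{theorem:online}
Let $\varepsilon \in (0,1]$ and let $d_m$ be separable with margins $\Gamma$. The
number of online mistakes of ${\cal B}_\varepsilon$ on $d_m$ and the number of
leave-one-out errors of $\widehat{{\cal B}}_\varepsilon$ on $d_m$ are both at
most
$$
(1+\varepsilon)\T(\Gamma)+\frac{AQ}{\varepsilon^2}\ln\frac{Q}{\varepsilon}.
$$
\end{theorem}

\begin{proof}
By Lemmas~\ref{lemma:key} and~\ref{lemma:chain}, a chain of errors made of
examples of $d_m$ has length at most $M_\varepsilon(\Gamma)$. This bounds the
number of mistakes, and shows that the batch algorithm stops after appending at
most $M_\varepsilon(\Gamma)$ examples. By (S), only these examples can be
leave-one-out errors.
\end{proof}

\begin{remark}[Non-separable data]
The mistake bound tolerates arbitrary outliers. Replace $Z(d)$ with
$\sum_O \beta^{|O|}Z(d \setminus O)$, where $O$ ranges over the sets of positions
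of $d$ and $\beta=\exp(-1/4)-\exp(-1/2)$. By (\ref{eq:two}), each mistake
multiplies this potential by at most $\exp(-1/2)+\beta=\exp(-1/4)$. If $d_m$ is
separable with margins $\Gamma$ once $\nu$ examples are removed, the number of
mistakes is thus at most $2M_\varepsilon(\Gamma)+8\nu$.
\end{remark}

\subsection{Guaranteed risk}

The rule ${\cal B}_\varepsilon$ is not efficient. To bound the risk, a single
network is enough. Property (S) makes $\widehat{{\cal A}}_c$ a stable compression
scheme, and we use the block argument of Bousquet, Hanneke, Moran and
Zhivotovskiy \cite{BouHanMorZhi20}, as is done for the perceptron in
\cite{HanKon21}.

\begin{theorem}[Guaranteed risk]
\label{theorem:risk}
Let $P$ be any distribution and let $\delta \in (0,1)$. With probability at least
$1-\delta$, the following holds simultaneously for all $\bu$ and $\Gamma$ such
that $\bu$ separates $D_m$ with margins $\Gamma$. If $c \in {\cal N}_1$ is the
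network given by Lemma~\ref{lemma:key}, then the linear machine
$\widehat{{\cal A}}_c(D_m)$ satisfies
$$
\err \left( \widehat{{\cal A}}_c(D_m) \right) \leq
\frac{18\,\T(\Gamma)+9AQ\ln Q+4\ln(1/\delta)}{m}.
$$
\end{theorem}

\begin{proof}
Fix $c \in {\cal N}_1$ and an integer $n \geq 1$, and let
$$
\rho_{c,n}=\frac{4}{m}\left(n\ln 8+\ln\frac{1}{\pi(c)\delta}\right).
$$
We bound the probability that $\widehat{{\cal A}}_c$ stops after $n$ steps with a
risk larger than $\rho_{c,n}$. If $2n>m$, then $\rho_{c,n}>1$ and this cannot
happen. Otherwise, split the indices into $2n$ fixed blocks of size at least
$m/(4n)$. Some union $J$ of $n$ blocks contains no appended example. By (S), the
output is that of the algorithm run on the complement of $J$, and it classifies
the examples of $J$ correctly. For a fixed $J$, these examples number at least
$m/4$ and are independent of the latter run. There are at most $4^n$ sets $J$, so
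the probability is at most $4^n\exp(-m\rho_{c,n}/4)=2^{-n}\pi(c)\delta$.

We sum over $n$ and $c$. With probability at least $1-\delta$, for all $c$, the
risk is at most $\rho_{c,n}$, where $n$ is the number of steps. We have $n \geq 1$
because the null machine misclassifies every example, and $n \leq K_c(D_m)$ by
Lemma~\ref{lemma:chain}. Since $4\ln 8 \leq 9$, the network of
Lemma~\ref{lemma:key} gives $m\rho_{c,n} \leq 9M_1(\Gamma)+4\ln(1/\delta)$.
\end{proof}

\begin{remark}[Computation]
Given the Gram matrix and a table $\Gamma$ for which $D_m$ is separable, a
machine satisfying this bound, up to the constants, can be computed with a number
of arithmetic operations polynomial in $m$ and $\T$. (The bound is void if
$\T>m$.) We work in the span of the examples.
\begin{itemize}
\item By Step~1, the second-order cone constraints
$\ps{u_{y_ik},x_i} \geq \frac12\gamma_{y_ik}\|u_{y_ik}\|+\gamma_{\min}/10$ hold
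on a ball of radius $\gamma_{\min}/(30R)$ whose center has norm at most $QB^Q$.
The ellipsoid method \cite{GroLovSch88} thus finds a machine with margins
$\Gamma/2$. Two of its vectors can coincide only if both categories are absent
from the sample, and a small perturbation then separates them.
\item In Step~2, $c^0$ can be any network with
$L \succeq s_e^{-2}\chi_e\chi_e^T$ for all $e$, which means $r_e \leq s_e^2$, and
whose energy exceeds the stated bound by a factor of at most $2$. This is a
semidefinite feasibility problem. Its solutions satisfy $R^2c_e=O(\T)$ and
contain a cube of side $c_*$, so the same method applies.
\item The rule ${\cal A}_c$ can be replaced with the perceptron on the vectors
$\psi$, whose chains of errors also have length at most $K_c$ \cite{Nov62}.
\end{itemize}
If no table is given, trying the common values $R,R/2,R/4,\ldots$ finds the best
uniform margin up to a constant factor.
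\end{remark}

\section{Optimality of the Bound}
\label{sec:lower}

In this section, $E$ has infinite dimension. We say that a set of points is
{\em $\Gamma$-shattered} if each point has two distinct admissible categories,
and every choice of admissible categories gives a set separable with margins
$\Gamma$.

\subsection{Shattering along a forest}

\begin{lemma}[Shattering lemma]
\label{lemma:shatter}
Let $F$ be a rooted forest on the $Q$ categories in which every vertex has at
most $H$ strict ancestors, with $H \geq 1$. Let $0<\varepsilon \leq 1/4$. If
$\gamma_{\max} \leq \varepsilon R/(7\sqrt{H})$, then there is a
$\Gamma$-shattered set of at least
$(1-2\varepsilon)\sum_{e \in F}R^2/\gamma_e^2$ points.
\end{lemma}

\begin{proof}
We may assume $R=1$. Write $j \prec k$ if $j$ is a strict ancestor of $k$, and
$j \preceq k$ if $j \prec k$ or $j=k$. For a vertex $k$ with parent $\bar{k}$,
let
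$$
n_k = \left\lfloor (1-\varepsilon)^2/\gamma_{k\bar{k}}^2 \right\rfloor \geq
(1-2\varepsilon)/\gamma_{k\bar{k}}^2.
$$
With orthonormal vectors $o$, $p_k$ and $\zeta_{ki}$, define the points of the
unit ball
$$
x_{ki} = \sqrt{1-\varepsilon}\,\zeta_{ki}+\sqrt{\frac{\varepsilon}{6H}}
\Big(o+p_k+2\sum_{j \prec k}p_j\Big), \quad (1 \leq i \leq n_k).
$$
Given signs $\sigma_{ki}$, put $x_{ki}$ in category $k$ if $\sigma_{ki}=1$, and
in category $\bar{k}$ otherwise. Let
$$
g_j = \sqrt{\frac{\varepsilon}{2}}\,(p_j-o)+\sqrt{\frac{1-\varepsilon}{n_j}}
\sum_{i=1}^{n_j}\sigma_{ji}\zeta_{ji}, \qquad u_k=\sum_{j \preceq k}g_j,
$$
the second term of $g_j$ being omitted if $j$ is a root. The $g_j$ are linearly
independent and have norm at most $1$. With $\beta=\varepsilon/\sqrt{12H}$, the
product $\ps{g_j,x_{ki}}$ equals $\beta$ if $j \prec k$,
$\sigma_{ki}(1-\varepsilon)/\sqrt{n_k}$ if $j=k$, and $-\beta$ otherwise. If $y$
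is the category of $x_{ki}$, this product is thus positive exactly when
$j \preceq y$. For $l \neq y$, let $J$ be the symmetric difference of
$\{j:j \preceq y\}$ and $\{j:j \preceq l\}$. Then
$$
\ps{u_{yl},x_{ki}}=\sum_{j \in J}|\ps{g_j,x_{ki}}|, \qquad
0<\|u_{yl}\| \leq |J|.
$$
If $J=\{k\}$, then $\{y,l\}=\{k,\bar{k}\}$ and the margin is at least
$(1-\varepsilon)/\sqrt{n_k} \geq \gamma_{k\bar{k}}$. Otherwise, at least half of
the terms equal $\beta$, and the margin is at least $\beta/2 \geq \gamma_{\max}$.
\end{proof}

\subsection{Optimal mistake bound and minimax risk}

Let $M^*(\Gamma)$ be the smallest number of mistakes that a deterministic online
algorithm, knowing $\Gamma$, can guarantee on all sequences separable with
margins $\Gamma$.

\begin{theorem}[Optimality of the spanning tree ratio]
\label{theorem:lower}
Let $\Gamma$ be any table with $\gamma_{\max} \leq R/28$.
\begin{enumerate}
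\item The optimal mistake bound satisfies
$$
\frac{1}{4}\max\left(\T(\Gamma),\,Q\log_2Q\right) \leq M^*(\Gamma) \leq
2\,\T(\Gamma)+AQ\ln Q.
$$
\item The ratio $M^*(\Gamma)/\T(\Gamma)$ tends to $1$ as $Q\gamma_{\max}^2/R^2$
tends to $0$.
\item For every learning algorithm and every $m \geq \T(\Gamma)$, there is a
distribution, whose support is separable with margins $\Gamma$, on which the
expected risk is at least $\T(\Gamma)/(64m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\T=\T(\Gamma)$. Root a spanning tree that achieves $\T$, and divide its
edges according to the parity of the depth of the child. Each part is a forest
with $H=1$, and one of them has weight at least $\T/2$. By
Lemma~\ref{lemma:shatter} with $\varepsilon=1/4$, some set of
$n=\lceil\T/4\rceil$ points is $\Gamma$-shattered.

{\em Claim 1.} The upper bound is Theorem~\ref{theorem:online} with
$\varepsilon=1$. On a shattered set, an adversary can contradict every
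prediction, so $M^*(\Gamma) \geq \T/4$. For the other term, we embed the problem
of learning a total order \cite{GolRivSch93}. With orthonormal vectors $o$ and
$p_k$, let $x_{kl}=R(o+p_k+p_l)/\sqrt{3}$ for $k \neq l$. Given a permutation
$\sigma$ of the categories, put $x_{kl}$ in category $k$ if
$\sigma(k)<\sigma(l)$, and let $u_k=3^{-\sigma(k)}(2p_k-o)$. The product
$\ps{2p_j-o,x_{kl}}$ equals $R/\sqrt{3}$ if $j \in \{k,l\}$, and $-R/\sqrt{3}$
otherwise. If $\sigma(k)<\sigma(l)$, then for all $j \neq k$,
$$
\ps{u_{kj},x_{kl}} \geq \frac{R}{2\sqrt{3}}
\left(3^{-\sigma(k)}+3^{-\sigma(j)}\right) \geq \frac{R}{2\sqrt{15}}\|u_{kj}\|.
$$
The comparisons of any total order are therefore separable with margins $\Gamma$.
The adversary inserts the categories one at a time. For the $j$-th category, it
runs a binary search among $2^{\lfloor\log_2j\rfloor}$ of the $j$ possible
positions, contradicting every prediction. The number of mistakes is
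$\sum_{j=2}^Q\lfloor\log_2j\rfloor \geq \frac12\log_2Q! \geq \frac14Q\log_2Q$.

{\em Claim 2.} Let $\omega=\sqrt{Q}\gamma_{\max}/R$. When $\omega \leq 1/28$,
Lemma~\ref{lemma:shatter} applied to the whole tree, with $H=Q$ and
$\varepsilon=7\omega$, gives $M^*(\Gamma) \geq (1-14\omega)\T$. Conversely,
$\T \geq Q(Q-1)/\omega^2$. For each fixed $\varepsilon$, the additive term of
Theorem~\ref{theorem:online} is thus $o(\T)$ as $\omega \to 0$.

{\em Claim 3.} Note that $2 \leq n \leq m$. Give probability $1/m$ to each of
$n-1$ points of the shattered set, and the remaining mass to the last one. Choose
the admissible categories independently and uniformly. Each of the $n-1$ points
is absent from the sample with probability $(1-1/m)^m \geq 1/4$, and is then
misclassified with probability at least $1/2$. On average over the choice of the
categories, the expected risk is at least $(n-1)/(8m) \geq \T/(64m)$. Some choice
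achieves this value.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusion}

The difficulty of a multi-class problem with given geometrical margins is
governed by $Q-1$ of these margins, those of a maximum spanning tree. The
standard machines can miss this rate by an exponential factor, while an M-SVM
whose penalizer is fitted to the scales of the categories attains it, up to an
additive term of order $Q\ln Q$.

Three questions remain open. First, the additive term is necessary for the mistake
bound, but we do not know whether it is necessary for the risk. When
$\T<Q\ln Q$, Theorems~\ref{theorem:risk} and~\ref{theorem:lower} differ by a
factor $O(\ln Q)$. Second, we have no polynomial time online algorithm with the
optimal mistake bound. Third, the guaranteed risk holds for every table of
margins achievable on the sample, and we do not know whether the table with the
smallest spanning tree ratio can be approximated efficiently.

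\end{document}
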